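# A Short Proof of the BayGO Posterior Bound for Decentralized Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of the BayGO framework bounds the posterior probability of each wrong parameter by $e^{-t(\Lambda-\epsilon)}$, where $\Lambda$ is a weighted Kullback-Leibler (KL) divergence between neighboring posteriors and $\epsilon$ is small. We give a short, self-contained proof. Both the wrong posterior mass and $\Lambda$ have exponentially small expectation, and Markov's inequality then yields the bound simultaneously for all large $t$, even with $\epsilon=0$. The published sample threshold follows for every $\epsilon$ below an explicit constant. The argument needs neither limits of matrix products nor McDiarmid's inequality. Three counterexamples settle the scope of the theorem: it becomes false if $\epsilon$ need not be small relative to the model, if the weights may depend arbitrarily on the data, or if the standing identifiability condition is dropped.**

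***Index Terms*—Bayesian learning, social learning, time-varying graphs, KL divergence, first-moment method.**

## I. Introduction

In decentralized Bayesian learning, no single agent may have enough data to identify the model. Each agent therefore alternates a local Bayesian update with a geometric average of its neighbors' posteriors. The usual error bounds for this scheme involve the unknown true parameter. AlShammari, Weeraddana, and Bennis [1, Theorem 2] stated a bound whose exponent the agents can compute from their own posteriors, and based the BayGO graph optimization framework on it. This paper gives an elementary proof of that bound.

### A. Related Works

Exponential decay of the wrong posteriors is known for fixed graphs [2]–[4] and for time-varying graphs [5]. The authors of [5] unroll a linear recursion for the log-posterior ratios. They then approximate products of weight matrices by their limits, bound these limits from below, and apply McDiarmid's inequality. We borrow the recursion. None of these bounds has the exponent used in [1].

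The argument in [1, Appendix B] imports both matrix lemmas from [5], splits the recursion into four terms, and again applies McDiarmid's inequality. It is the only argument for the theorem that we know of, as the conference version [6] states a related bound without proof. It is also incomplete. It sets the prescribed constant $\epsilon$ equal to a quantity that grows with $t$, identifies the mean of one log-ratio with a random KL divergence, and controls only one time instant. We do not use it.

Two earlier ideas are close to ours. First, the proof of [3, Theorem 5 of the arXiv version] bounds the KL divergence between an agent and a centralized learner by the wrong posterior mass, for a fixed matrix, a unique true parameter, and a small step size. We use the same principle, and a symmetrization removes these restrictions. Second, fractional moments of likelihood ratios go back to Chernoff [7]. They are applied to posterior odds on a fixed graph in [8], together with a stationary vector and a mixing estimate. The two facts about stochastic matrices that we need, positivity of long products and contraction of oscillation, are classical [9], [10], and we prove both.

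### B. Contributions and Organization

Our starting point is that a number $p$ is below $e^{-t\Lambda}$ as soon as $p+t\Lambda<1$. It is thus enough to show that both terms are small, and there is no need to extract $\Lambda$ from the recursion. The contributions are as follows:

- We bound the expectations of the wrong posteriors and of $\Lambda$, using only an entrywise lower bound on products of weight matrices (**Proposition 1**).
- We deduce [1, Theorem 2] with its published threshold, for arbitrary positive priors and any number of optimal parameters. We also give a threshold that does not depend on $\epsilon$ (**Theorem 1**).
- We extend the result to data-dependent weights when the batches are large (**Corollary 1**).
- We disprove three broader readings of the theorem (**Section IV**).

*Paper Organization:* Section II fixes the model, and Section III states the results. Section IV contains the counterexamples, and Section V concludes. Appendices A–C form the complete proof of the main theorem.

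*Notation:* Vectors and matrices are bold, superscripts indicate time, and $[p]_k$ is the mass that $\boldsymbol p$ assigns to $\boldsymbol\theta_k$. Logarithms without a subscript are natural. For a vector $\boldsymbol v$, we put $\operatorname{osc}\boldsymbol v=\max_i v_i-\min_i v_i$.

## II. System Model and Problem Formulation

The agents in $\mathcal M=\{1,\dots,M\}$ share a parameter set $\{\boldsymbol\theta_1,\dots,\boldsymbol\theta_K\}$. Agent $i$ has likelihoods $l_i(\cdot\mid\boldsymbol x,\boldsymbol\theta_k)$. In each round $t\ge1$ it draws a batch of $D_{0i}$ samples, each with law $\boldsymbol x\sim P_i$, $y\sim f(\cdot\mid\boldsymbol x)$. Different rounds are independent. Define

$$
F_i(k)=\mathbb E_{\boldsymbol x\sim P_i}D_{\rm KL}\big(f(\cdot\mid\boldsymbol x)\,\|\,l_i(\cdot\mid\boldsymbol x,\boldsymbol\theta_k)\big),
\qquad
\mathcal I^*=\bigcap_{i\in\mathcal M}\operatorname*{argmin}_k F_i(k).
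$$

The agents aim to discard the *wrong* parameters $k\notin\mathcal I^*$. To avoid trivial cases, we take $M\ge2$ and suppose that a wrong parameter exists.

*Definition 1:* The model is *globally identifiable* if some parameter $\boldsymbol\theta^*$ satisfies $l_i(\cdot\mid\boldsymbol x,\boldsymbol\theta^*)=f(\cdot\mid\boldsymbol x)$ for every $i$ and $P_i$-almost every $\boldsymbol x$.

This is a standing condition in [1, Section II], and we adopt it. It gives $\min_kF_i(k)=0$, so every $k\in\mathcal I^*$ has $F_i(k)=0$ for all $i$. Hence, almost surely on each sample of agent $i$,

$$
l_i(y\mid\boldsymbol x,\boldsymbol\theta_k)=l_i(y\mid\boldsymbol x,\boldsymbol\theta_{k'})\qquad\text{for all }k,k'\in\mathcal I^*. \tag{1}
$$

Our proofs use only (1) and the finiteness of the $F_i$. They therefore also cover misspecified models with finite $F_i$ and $|\mathcal I^*|=1$.

## III. Distributed Learning and the Posterior Bound

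### A. Modeling Agents' Communication

At time $t$, agent $i$ gives weight $[\boldsymbol W^t]_{ij}$ to agent $j$. The communication graph has an edge from $j$ to $i$ when this weight is positive. As in the proof in [1], the matrices are treated as given, that is, nonrandom. Section III-D considers weights that depend on the data.

*Assumption 1:* There are $\eta>0$ and an integer $B\ge1$ such that:

(a) every $\boldsymbol W^t$ is row-stochastic;
(b) all diagonal entries are positive;
(c) every positive entry exceeds $\eta$;
(d) the union of the graphs over each window $\{mB,\dots,(m+1)B-1\}$, $m\ge0$, is strongly connected.

Put $n=MB$ and $\kappa=\eta^n$. Some row has two positive entries, so $\eta\le1/2$ and $n\kappa\le1/2$. Write $\boldsymbol\Phi^{t,\tau}=\boldsymbol W^{t-1}\cdots\boldsymbol W^\tau$, with $\boldsymbol\Phi^{t,t}=\boldsymbol I$.

*Lemma 1:* Under Assumption 1, all entries of $\boldsymbol\Phi^{t,\tau}$ are at least $\kappa$ whenever $t-\tau\ge n$.

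*Proof:* See Appendix A. □

### B. Bayesian Parameter Estimation

Let $[q_i^t]_k$ be the average of $\log l_i(y\mid\boldsymbol x,\boldsymbol\theta_k)$ over agent $i$'s batch at time $t$. Starting from priors $\boldsymbol\mu_i^0$, the agents compute the probability vectors

$$
[\tilde\nu_i^t]_k\propto e^{[q_i^t]_k}[\mu_i^{t-1}]_k,
\qquad
[\mu_i^t]_k\propto\prod_{j}\big([\tilde\nu_j^t]_k\big)^{[\boldsymbol W^t]_{ij}}. \tag{2}
$$

This is the rule [1, (10)–(11)]. The exponential is missing from the printed (11), but appears in its derivation [1, (26)].

*Assumption 2:* The set $\mathcal I^*$ is nonempty. We fix $k^*\in\mathcal I^*$.

*Assumption 3:* All prior masses $[\mu_i^0]_k$ are positive, and all likelihood values lie in an interval $(\alpha,L)$ with $0<\alpha<L<\infty$.

### C. Learning Rate Analysis

The exponent in [1, (12)] has a free agent index. We maximize over it, which gives the strongest version of the bound:

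$$
\Lambda(\boldsymbol W^t)=\max_{i\in\mathcal M}\sum_{j\ne i}[\boldsymbol W^t]_{ij}\,D_{\rm KL}(\tilde{\boldsymbol\nu}_i^t\,\|\,\tilde{\boldsymbol\nu}_j^t).
$$

The following constants depend only on the model:

$$
c=\max\Big\{1,\ \log\frac L\alpha,\ \max_{i,k}\log\frac1{[\mu_i^0]_k}\Big\},
\qquad
d=\min_{k\notin\mathcal I^*}\max_j\big(F_j(k)-F_j(k^*)\big),
$$

$$
\gamma=\Big(\frac{\kappa d}{2c}\Big)^2,
\qquad
C=6cMK\sum_{t\ge1}t^2e^{1-\gamma t/2}.
$$

Assumptions 2 and 3 give $0<d\le c$. Consequently $0<\gamma\le\kappa^2\le\kappa/n$ and $2\le C<\infty$. We have not tried to optimize these constants.

*Proposition 1:* Under Assumptions 1–3, for all $t\ge1$, $i\in\mathcal M$, and $k\notin\mathcal I^*$,

$$
\mathbb E\,[\tilde\nu_i^t]_k\le e^{1-\gamma t}, \tag{3}
$$

$$
\mathbb E\,\Lambda(\boldsymbol W^t)\le5cMKt\,e^{1-\gamma t}. \tag{4}
$$

*Proof:* See Appendix B. □

Part (b) of the next theorem is [1, Theorem 2], whose hypothesis that $\epsilon$ is small is made explicit here. In [1], $A$ is a bound on log-likelihood ratios between agents. We allow any $A>0$.

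***Theorem 1:*** Suppose that Assumptions 1–3 are satisfied, and fix $\zeta\in(0,1)$.

(a) With probability at least $1-\zeta$, for all $t\ge N_0(\zeta)=(2/\gamma)\log(C/\zeta)$ and all $k\notin\mathcal I^*$,

$$
\max_{i\in\mathcal M}[\tilde\nu_i^t]_k<e^{-t\Lambda(\boldsymbol W^t)}.
$$

(b) Let $0<\epsilon\le\epsilon_0=\sqrt{\gamma A/\log_2C}$. With probability at least $1-\zeta$, for all $t\ge N(\zeta)=2A\epsilon^{-2}\log\big(M(K-1)/\zeta\big)$ and all $k\notin\mathcal I^*$,

$$
\max_{i\in\mathcal M}[\tilde\nu_i^t]_k<e^{-t(\Lambda(\boldsymbol W^t)-\epsilon)}. \tag{5}
$$

*Proof:* See Appendix C. □

The constant $\epsilon_0$ does not depend on $\zeta$. By part (a), inequality (5) holds for *every* $\epsilon\ge0$ from time $N_0(\zeta)$ on. The restriction on $\epsilon$ concerns only the particular formula $N(\zeta)$, and Section IV-A shows that it cannot be removed.

*Remark 1:* By (4), $\sum_t t\Lambda(\boldsymbol W^t)$ has finite mean, so $t\Lambda(\boldsymbol W^t)\to0$ almost surely. The right-hand side of (5) therefore eventually exceeds one, and $\Lambda$ should not be read as an asymptotic learning rate. Exponential learning is expressed by (3).

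### D. Data-Dependent Graphs

BayGO goes on to choose its weights from the current posteriors. The same proof handles such weights when the batches are large.

*Corollary 1:* Let the weights depend arbitrarily on the data, with every realization satisfying Assumption 1 for the same $\eta$ and $B$. Suppose that Assumptions 2 and 3 hold and that each batch consists of $D_{0i}\ge4Mc^2/(\kappa d)^2$ independent samples. Then Proposition 1 and Theorem 1 hold with $d/2$ in place of $d$ in all constants.

*Proof:* See Appendix D. □

We do not examine whether the particular selection rule [1, (14)] satisfies Assumption 1(d).

## IV. Evaluation of the Hypotheses

This section is not needed for the proofs. It shows that three broader readings of [1, Theorem 2] are false.

*Setup:* There are two agents, binary labels, uniform priors, and one sample per round. Agent 1 always receives $x=0$, where $f(1\mid0)=l(1\mid0,\theta)=1/2$. Agent 2 always receives $x=1$, where $l(1\mid1,\theta)=\theta$. Fix any $A>0$, $\zeta\in(0,1)$, and $0<\epsilon\le1/60$. Each example satisfies Assumptions 1–3 with $\eta=1/4$.

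We use two standard facts. Pinsker's inequality gives $D_{\rm KL}(\boldsymbol p\|\boldsymbol p')\ge2([p]_k-[p']_k)^2$ for each $k$. This bound is symmetric, so the examples apply to either choice of the agent index in $\Lambda$. Also, an integer random walk with bounded i.i.d. steps of mean zero returns to zero infinitely often, almost surely [11].

### A. The Smallness of $\epsilon$ Depends on the Model

Take $(\theta_1,\theta_2)=(1/3,2/3)$ and $f(1\mid1)=1/3$. Choose an odd $B\ge\max\{90,N(\zeta)\}$. Let all weights be $1/2$ when $B$ divides $t$, and let $\boldsymbol W^t=\boldsymbol I$ otherwise.

At time $B$, agent 1 has posterior $(1/2,1/2)$, while the odds of agent 2 are an odd power of 2. Their masses on $\theta_2$ differ by at least $1/6$, so $\Lambda(\boldsymbol W^B)\ge1/36$. The right-hand side of (5) is at most $e^{-B/90}<1/2$. Thus (5) fails surely at the time $B\ge N(\zeta)$.

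### B. Data-Dependent Weights Can Violate the Bound

Keep the same parameters and $f$. Let both rows of $\boldsymbol W^t$ equal $(1-w_t,w_t)$, where $w_t=2/3$ if agent 2 observes the label 1 at time $t$, and $w_t=1/3$ otherwise.

The common value of $3\log_2([\mu_i^t]_2/[\mu_i^t]_1)$ moves by $+2$ with probability $1/3$ and by $-1$ with probability $2/3$. It therefore returns to zero infinitely often. One round after each return, $[\tilde\nu_1^t]_2=1/2$ and $[\tilde\nu_2^t]_2\in\{1/3,2/3\}$, so $\Lambda(\boldsymbol W^t)\ge1/54>\epsilon$. Almost surely, (5) fails infinitely often.

### C. Assumption 2 Alone Does Not Replace Identifiability

Let all weights be $1/2$ and $f(1\mid1)=1/2$. Add a third parameter $\theta_3>2/3$ with $\theta_3(1-\theta_3)=\frac29e^{-1/25}$. Then $\mathcal I^*=\{1,2\}$, but (1) fails.

For infinitely many $t$, agent 2 has seen equally many zeros and ones before round $t$. At these times $\tilde{\boldsymbol\nu}_1^t\propto(1,1,e^{-(t-1)/100})$, and the two agents' masses on $\theta_1$ differ by $1/6+o(1)$. Hence

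$$
[\tilde\nu_1^t]_3\ge\tfrac13e^{-t/100},\qquad \Lambda(\boldsymbol W^t)-\epsilon\ge\tfrac1{90}-o(1).
$$

Again (5) fails infinitely often, almost surely.

## V. Conclusion

We derived the BayGO posterior bound from two expectation estimates and Markov's inequality. The network enters only through the positivity of long products of weight matrices. The proof is uniform in time, recovers the published threshold for small $\epsilon$, and provides another threshold that works for all $\epsilon\ge0$. It also explains why the bound holds: the disagreement between the agents vanishes exponentially fast, along with the wrong posterior mass.

## Appendix

### A. Proof of Lemma 1

Fix $j$ and $\tau$, and let $R_t=\{i:[\boldsymbol\Phi^{t,\tau}]_{ij}>0\}$. Then $R_\tau=\{j\}$. Because the diagonals are positive, $R_{t+1}$ consists of $R_t$ and all agents that receive an edge from $R_t$ at time $t$. By Assumption 1(d), the set gains an agent in each complete window until it equals $\mathcal M$.

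Any $n$ consecutive times contain $M-1$ complete windows, so all entries of $\boldsymbol\Phi^{\tau+n,\tau}$ are positive. By Assumption 1(c), they are at least $\eta^n$. Further factors on the left average the rows and preserve this bound. ∎

### B. Proof of Proposition 1

For each $k$, define vectors $\boldsymbol z^t(k),\boldsymbol\xi^t(k)\in\mathbb R^M$ by

$$
z_i^0(k)=\log\frac{[\mu_i^0]_k}{[\mu_i^0]_{k^*}},\qquad
z_i^t(k)=\log\frac{[\tilde\nu_i^t]_k}{[\tilde\nu_i^t]_{k^*}},\qquad
\xi_i^t(k)=[q_i^t]_k-[q_i^t]_{k^*}\quad(t\ge1).
$$

We omit $k$ when it is fixed. The normalizations in (2) cancel in these ratios. This leaves $\boldsymbol z^1=\boldsymbol z^0+\boldsymbol\xi^1$ and $\boldsymbol z^{t+1}=\boldsymbol W^t\boldsymbol z^t+\boldsymbol\xi^{t+1}$ for $t\ge1$, that is,

$$
\boldsymbol z^t=\boldsymbol\Phi^{t,1}\boldsymbol z^0+\sum_{\tau=1}^t\boldsymbol\Phi^{t,\tau}\boldsymbol\xi^\tau. \tag{6}
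$$

Each of these $t+1$ terms has all its entries in $[-c,c]$.

*Proof of (3).* Fix $i$, $t$, and $k\notin\mathcal I^*$, and put $X_\tau=[\boldsymbol\Phi^{t,\tau}\boldsymbol\xi^\tau]_i$ for $1\le\tau\le t-n$. These variables are independent, and

$$
z_i^t\le c(n+1)+\sum_{1\le\tau\le t-n}X_\tau.
$$

The means $\mathbb E\,\xi_j^\tau=F_j(k^*)-F_j(k)$ are all nonpositive, and one of them is at most $-d$. Lemma 1 thus gives $\mathbb EX_\tau\le-\kappa d$.

Take $s=\kappa d/(2c^2)$, so that $s\le sc\le\kappa/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E\,e^{sX_\tau}\le1-s\kappa d+s^2c^2=1-\gamma\le e^{-\gamma}.
$$

Moreover, $[\tilde\nu_i^t]_k\le\min\{1,e^{z_i^t}\}\le e^{sz_i^t}$. There are at least $t-n$ variables $X_\tau$, so

$$
\mathbb E\,[\tilde\nu_i^t]_k\le e^{sc(n+1)-\gamma(t-n)}\le e^{1-\gamma t}.
$$

The last step uses $sc(n+1)+\gamma n\le2n\kappa\le1$.

*Proof of (4).* For $i\ne j$, adding the reverse KL divergence gives

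$$
D_{\rm KL}(\tilde{\boldsymbol\nu}_i^t\|\tilde{\boldsymbol\nu}_j^t)
\le\sum_k\big([\tilde\nu_i^t]_k-[\tilde\nu_j^t]_k\big)\log\frac{[\tilde\nu_i^t]_k}{[\tilde\nu_j^t]_k}
=\sum_k\big([\tilde\nu_i^t]_k-[\tilde\nu_j^t]_k\big)\big(z_i^t(k)-z_j^t(k)\big). \tag{7}
$$

The equality holds because the second factors differ by a constant independent of $k$, while the first factors sum to zero.

For $k\notin\mathcal I^*$, equation (6) gives $\operatorname{osc}\boldsymbol z^t\le2c(t+1)\le4ct$.

For $k\in\mathcal I^*$, equations (1) and (6) give $\boldsymbol z^t=\boldsymbol\Phi^{t,1}\boldsymbol z^0$ almost surely. By Lemma 1, for any vector $\boldsymbol v$, the entries of $\boldsymbol\Phi^{\tau+n,\tau}\boldsymbol v$ lie between $\min\boldsymbol v$ and $\kappa\min\boldsymbol v+(1-\kappa)\max\boldsymbol v$. Every $n$ steps therefore shrink the oscillation by at least the factor $1-\kappa$, and

$$
\operatorname{osc}\boldsymbol z^t\le2c(1-\kappa)^{\lfloor(t-1)/n\rfloor}\le2c\,e^{\kappa-\kappa t/n}\le2c\,e^{1-\gamma t}.
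$$

Let $S_t=\sum_i\sum_{k\notin\mathcal I^*}[\tilde\nu_i^t]_k$ be the total wrong mass. In (7), the absolute values of the first factors sum to at most $S_t$ over $k\notin\mathcal I^*$, and to at most 2 over $k\in\mathcal I^*$. Since $\boldsymbol W^t$ is row-stochastic,

$$
\Lambda(\boldsymbol W^t)\le4ct\,S_t+4c\,e^{1-\gamma t}.
$$

By (3), $\mathbb ES_t\le MKe^{1-\gamma t}$. Together with $MK\ge4$, this proves (4). ∎

### C. Proof of Theorem 1

Proposition 1 gives $\mathbb E[S_t+t\Lambda(\boldsymbol W^t)]\le6cMKt^2e^{1-\gamma t}$. By Markov's inequality and a union bound,

$$
\mathbb P\big(S_t+t\Lambda(\boldsymbol W^t)\ge1\text{ for some }t\ge N_0\big)
\le\sum_{t\ge N_0}6cMKt^2e^{1-\gamma t}\le Ce^{-\gamma N_0/2}=\zeta.
$$

Outside this event, for all $t\ge N_0$, $i\in\mathcal M$, and $k\notin\mathcal I^*$,

$$
[\tilde\nu_i^t]_k\le S_t<1-t\Lambda(\boldsymbol W^t)\le e^{-t\Lambda(\boldsymbol W^t)}.
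$$

This proves (a). If $\epsilon\le\epsilon_0$, then $M(K-1)\ge2$ and $\log_2C\ge1$ give

$$
N(\zeta)\ge\frac2\gamma\,(\log_2C)\log\frac2\zeta\ge\frac2\gamma\log\frac C\zeta=N_0(\zeta),
$$

so (b) follows from (a). ∎

### D. Proof of Corollary 1

Nonrandomness of the weights was used only for the independence and the means of the $X_\tau$. Let $\bar X_\tau$ be the maximum of $\boldsymbol w^{\mathsf T}\boldsymbol\xi^\tau$ over all probability vectors $\boldsymbol w$ with entries at least $\kappa$. Lemma 1, applied to each realization, gives $X_\tau\le\bar X_\tau$.

Each $\bar X_\tau$ lies in $[-c,c]$ and depends only on the samples of round $\tau$, so these variables are independent. Furthermore,

$$
\mathbb E\bar X_\tau\le-\kappa d+\mathbb E\|\boldsymbol\xi^\tau-\mathbb E\boldsymbol\xi^\tau\|_2
\le-\kappa d+\Big(\sum_j\frac{c^2}{D_{0j}}\Big)^{1/2}\le-\frac{\kappa d}2.
$$

Appendices B and C now apply with $\bar X_\tau$ and $d/2$ in place of $X_\tau$ and $d$. ∎
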